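# Rising and Declining Discount Rates in Indefinite Linear Quadratic Gaussian Control: An LMI Criterion and an Undecidability Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mena, Pfurtscheller and Voigt characterize feasibility of the discounted linear quadratic Gaussian problem with indefinite weights by a linear matrix inequality. We study how far this extends when the discount rate is an unknown monotone function of time with values in a compact interval of positive numbers. For well-posed controllable descriptor systems, feasibility for all rising rates is equivalent to two coupled Kalman–Yakubovich–Popov inequalities. Feasibility for all declining rates is undecidable for every interval of positive length. This holds already for the system $dx=u\,dt+N\,dw$ in a fixed dimension, with the identity as control weight, and for problems that have a unique optimal control at each constant rate in the interval. For declining rates, the feasible weights do not form a semialgebraic set, and some feasible problems have no locally Lipschitz semialgebraic storage function.

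## 1. Introduction

Let a descriptor system with additive noise be given by
$$
dEx(t)=(Ax(t)+Bu(t))\,dt+N\,dw(t),\qquad Ex(0)=Ex_0. \tag{1}
$$
Here $sE-A\in\mathbb R[s]^{n\times n}$ is regular and $w$ is a Wiener process. Solutions $(x,u)$ are non-anticipating and locally square integrable. We attach to (1) the cost
$$
J_\beta(x,u)=\liminf_{t_{\rm f}\to\infty}\mathbb E\int_0^{t_{\rm f}}\rho(t)\,q(x(t),u(t))\,dt,\qquad \rho(t)=\exp\Big(2\int_0^t\beta(\tau)\,d\tau\Big), \tag{2}
$$
where the form $q(x,u)=x^{\mathsf T}Qx+2x^{\mathsf T}Su+u^{\mathsf T}Ru$ may be indefinite. The number $-2\beta(t)>0$ is the *discount rate* at time $t$.

For constant $\beta$, Mena, Pfurtscheller and Voigt (2020) show that a stabilizable problem is feasible, i.e., has finite optimal cost, exactly if a Kalman–Yakubovich–Popov (KYP) inequality is solvable. They build on the deterministic theory of Willems (1971), Reis, Rendel and Voigt (2015), and Reis and Voigt (2019). Their outlook turns to other cost functionals.

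We keep all matrices constant and only let the rate drift in one direction within a known interval. Declining rates are widely advocated for long-term planning. They arise, for instance, when the discount factor is averaged over an uncertain constant rate (Weitzman, 1998). For such averages and controllable systems, it suffices to test the constant rates (Remark 1). One might therefore expect declining rates to be harmless. We prove the following.

- For well-posed controllable descriptor systems, feasibility for all *rising* rates in the interval is equivalent to a linear matrix inequality (Theorem 1).
- Feasibility for all *declining* rates in the interval is undecidable, even if $E=B=R=I_n$, $A=0$, and only $Q$ varies (Theorem 2 and Corollary 1). No linear matrix inequality of any size describes it.

The closest negative results that we know concern switched systems. Blondel and Tsitsiklis (2000) prove that boundedness of matrix products is undecidable. In continuous time, Gurvits and Olshevsky (2006) prove that stability testing is NP-hard. The recent preprint arXiv:2612.44214 proves that uniform stability is undecidable for three modes in fixed dimension. In these works the system matrix is switched an unbounded number of times. In our problem the dynamics never change, and the only uncertainty is one monotone scalar function in the cost.

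The arithmetic part of our proof adapts the method of Richardson (1968), with $\pi$ eliminated in the spirit of Laczkovich (2003). Ouaknine, Pouly, Sousa-Pinto and Worrell (2016) have previously encoded Diophantine equations in matrix exponentials. The main new step is Lemma 4, which makes a declining rate imitate switching inside a time-invariant problem with $R=I_n$. Theorem 1 uses the storage functions of Willems (1971). Its coupling condition resembles the separation of Riccati solutions in Hespanha (2003).

## 2. Formulation of the problem

Fix $\mathcal I=[\beta_-,\beta_+]$ with $\beta_-<\beta_+<0$. A *schedule* is a measurable function $\beta:\mathbb R\to\mathcal I$. Let $\mathcal B_{\rm ris}$ be the set of nonincreasing schedules, whose rate rises. Let $\mathcal B_{\rm dec}$ be the set of nondecreasing schedules, whose rate declines.

We assume that (1) is *well-posed*, i.e., has a solution. We also assume that it is *controllable*, i.e., $\operatorname{rank}[\lambda E-A,\ B]=n$ for all $\lambda\in\mathbb C$. As in Mena et al. (2020), $\mathcal V^{\rm sys}$ denotes the smallest subspace in which all solutions evolve, and $E\mathcal V^{\rm diff}$ is the space of consistent values of $Ex_0$. Put
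$$
W_\beta(Ex_0)=\inf\Big\{J_\beta(x,u):\ (x,u)\text{ solves (1)},\ \lim_{t\to\infty}\rho(t)\,\mathbb E\|Ex(t)\|^2=0\Big\}.
$$

**Definition 1.** The problem is *feasible for $\beta$* if $W_\beta(Ex_0)$ is finite for every consistent, square integrable, $\mathcal F_0$-measurable initial value. It is *regular for $\beta$* if, in addition, each of these infima has exactly one minimizer.

For constant $\beta$, multiplication of $(x,u)$ by $e^{\beta t}$ gives the problem in Section 4 of Mena et al. (2020). Their KYP inequality asks for $P=P^{\mathsf T}$ with
$$
q(x,u)+2(Ex)^{\mathsf T}P\big((A+\beta E)x+Bu\big)\ge0\quad\text{for all }(x,u)\in\mathcal V^{\rm sys}. \tag{3}
$$

The feedback equivalence form (Reis et al., 2015; Mena et al., 2020, Lemma 2) provides a controllable system $dx_1=(A_{11}x_1+B_1v)\,dt+N_1dw$. Its solutions correspond to those of (1) under a linear isomorphism $(x_1,v)\mapsto(x,u)\in\mathcal V^{\rm sys}$. The induced isomorphism $x_1\mapsto Ex\in E\mathcal V^{\rm diff}$ maps $A_{11}x_1+B_1v$ to $Ax+Bu$. Hence we may take $E=I_n$ in all proofs.

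A *test trajectory* is a deterministic solution of $\frac{d}{dt}Ex=Ax+Bu$ on $\mathbb R$ with compact support. We write $H^1_c$ for the compactly supported functions of class $H^1$ on $\mathbb R$.

**Lemma 1.** *Let (1) be well-posed and controllable, and let $\mathcal B$ be a shift-invariant set of schedules. The problem is feasible for all $\beta\in\mathcal B$ if and only if*
$$
\int_{\mathbb R}\rho\,q(x,u)\,dt\ge0\quad\text{for all test trajectories} \tag{4}
$$
*and all $\beta\in\mathcal B$. If (4) fails for $\beta$, then $W_{\tilde\beta}\equiv-\infty$ for some time shift $\tilde\beta$ of $\beta$.*

*Proof.* A stabilizing feedback gives a solution with bounded second moments, so $W_\beta<\infty$. If (4) fails, shift time so that the offending test trajectory is supported in $(0,\infty)$. Adding large multiples of it to the feedback solution drives the cost to $-\infty$.

Now assume (4). Let $V(t,\xi)$ be the infimum of $\int_t^\infty\rho q$ over deterministic solutions with $x(t)=\xi$ that eventually vanish. We can steer $\xi$ to $0$ on $[t,t+1]$, and $0$ to $\xi$ on $[t-1,t]$. Together with (4), this gives
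$$
|V(t,\xi)|\le c\rho(t)\|\xi\|^2
$$
with $c$ independent of $t$. The function $V(t,\cdot)$ inherits the parallelogram identity from the cost, so it is a quadratic form (cf. Molinari, 1975). Along deterministic solutions,
$$
V(t,x(t))\le\int_t^{t'}\rho q+V(t',x(t'))\qquad(t\le t').
$$

Let $(x,u)$ solve (1), and let $(t_i)$ be a uniform partition of $[0,t_{\rm f}]$ with mesh $\delta$. Define $x^\delta$ as follows. It starts from $x_0$, jumps by $N(w(t_{i+1})-w(t_i))$ at each $t_i<t_{\rm f}$, and otherwise solves $\dot x^\delta=Ax^\delta+Bu$.

The jump at $t_i$ is centered and independent of $x^\delta(t_i-)$. It therefore changes $\mathbb E V$ by at most $c\delta\rho(t_i)\operatorname{tr}(NN^{\mathsf T})$. Between the jumps, the preceding inequality holds pathwise. Moreover, $x^\delta\to x$ in mean square, uniformly in time, as $\delta\to0$. Summing and passing to the limit, we obtain
$$
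\mathbb E\int_0^{t_{\rm f}}\rho q\ \ge\ -c\Big(\mathbb E\|x_0\|^2+\rho(t_{\rm f})\mathbb E\|x(t_{\rm f})\|^2+\operatorname{tr}(NN^{\mathsf T})\int_0^\infty\rho\Big).
$$
Thus $W_\beta>-\infty$. ∎

**Remark 1.** Condition (4) is linear in $\rho$, so it passes from constant schedules to positive mixtures of the corresponding exponentials. It is also preserved under locally uniform convergence of $\rho$. For $\mathcal B_{\rm ris}$ and $\mathcal B_{\rm dec}$, it thus suffices to check smooth schedules, or to check step functions.

## 3. Two auxiliary systems

We first encode a Diophantine equation in a system with a parameter $\theta(t)\in[0,1]$. We then imitate this system by one whose only parameter is $\beta(t)$.

Fix a recursively enumerable, undecidable set $\mathcal K\subset\mathbb N$. By the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $D$ such that $\ell\in\mathcal K$ if and only if $D(\ell,z)=0$ has a solution $z\in\mathbb Z^{k-1}$. We may assume that a solvable equation also has a solution in positive integers. This is achieved by replacing each unknown by a difference of two unknowns.

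**Lemma 2.** *There is a function $\Gamma_\ell(a)\ge(a_k-3)^2$ on $\mathbb R^k$ that is an integer polynomial in $\ell$, the $a_i$ and the $\sin a_i$, and that has the following properties.*

*a) If $\ell\notin\mathcal K$, then $\Gamma_\ell\ge1$.*

*b) If $\ell\in\mathcal K$, then $\Gamma_\ell(a^*)=(\pi-3)^2$ for some $a^*$ whose entries are positive multiples of $\pi$.*

*Proof.* Let $\delta$ be the degree of $D$, and put $\hat D(\ell,a)=a_k^\delta D(\ell,a_1/a_k,\dots,a_{k-1}/a_k)$. Choose an integer polynomial $G(\ell,a)\ge1$ that bounds $\|\nabla_a\hat D(\ell,\cdot)\|$ on the unit ball around $a$. Set
$$
\Gamma_\ell(a)=4\hat D(\ell,a)^2+16\,G(\ell,a)^2\sum_{i=1}^k\sin^2a_i+(a_k-3)^2 .
$$
For b), take $a^*=\pi(z,1)$ with a positive solution $z$.

For a), suppose that $\Gamma_\ell(a)<1$, and let $a^*$ be a nearest point of $\pi\mathbb Z^k$. Since $|a_i-a_i^*|\le\frac\pi2|\sin a_i|$, we have $\|a-a^*\|<1/(2G(\ell,a))$. Since $2<a_k<4$, we have $a^*=\pi(z,1)$ with $z\in\mathbb Z^{k-1}$. Therefore
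$$
\pi^\delta|D(\ell,z)|=|\hat D(\ell,a^*)|<\tfrac12+\tfrac12 .
$$
Hence $D(\ell,z)=0$ and $\ell\in\mathcal K$. ∎

Let $\varphi(a)$ be the column of all monomials in $a_i,\sin a_i,\cos a_i$ up to a sufficiently large total degree. Then $\partial_i\varphi=\Lambda_i\varphi$ with integer matrices $\Lambda_i$, and
$$
\varphi(a)=e^{a_k\Lambda_k}\cdots e^{a_1\Lambda_1}\varphi(0),\qquad a_1\cdots a_k=g_*^{\mathsf T}\varphi(a),\qquad a_1\cdots a_k\,\Gamma_\ell(a)=g_\ell^{\mathsf T}\varphi(a).
$$
Here $g_*$ is an integer vector, and the entries of $g_\ell$ are integer polynomials in $\ell$.

Fix an integer $\lambda\ge3+\max_i\|\Lambda_i\|$. For $y=(h,\xi_1,\dots,\xi_{k+1})\in\mathbb R^d$, define the system $\dot y=F(\theta)y$ by
$$
\dot h=(1-2\theta)h,\qquad \dot\xi_i=\big((1-\theta)\Lambda_i-\lambda I\big)\xi_i+\theta\,\xi_{i-1}\quad(1\le i\le k+1), \tag{5}
$$
where $\xi_0:=\varphi(0)h$ and $\Lambda_{k+1}:=0$. We pad $g_*$ and $g_\ell$ with zeros, so that they act on the last block of $y$.

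**Lemma 3.** *There is a constant $\kappa$ for which the following statements hold.*

*a) Let $\theta:\mathbb R\to[0,1]$ be measurable, and assume that $\ell\notin\mathcal K$ or that $\theta$ is constant. Then every $y\in H^1_c$ satisfies, with $\eta=\dot y-F(\theta)y$,*
$$
|g_*^{\mathsf T}y(t)|\le|g_\ell^{\mathsf T}y(t)|+\kappa(1+\|g_\ell\|)\int_{-\infty}^te^{-2(t-\tau)}\|\eta(\tau)\|\,d\tau .
$$

*b) Let $\ell\in\mathcal K$. There is a step function $\theta$ with the $2k+2$ successive values $0,1,\dots,0,1$ and jumps in $\pi\mathbb Z$, for which (5) has a solution $y=O(e^{-|t|})$ with*
$$
g_\ell^{\mathsf T}y=(\pi-3)^2g_*^{\mathsf T}y\ \text{ on }\mathbb R,\qquad g_*^{\mathsf T}y>0\ \text{ after the last jump.}
$$

*Proof.* Write $\xi=(\xi_1,\dots,\xi_{k+1})$ and $b=(\varphi(0),0,\dots,0)$. By the choice of $\lambda$, the transition matrix of the $\xi$-equations satisfies $\|\Phi(t,\tau)\|\le e^{-2(t-\tau)}$. Thus
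$$
h^\theta(t)=\exp\int_0^t(1-2\theta),\qquad \xi^\theta(t)=\int_{-\infty}^t\Phi(t,\tau)\,b\,\theta(\tau)h^\theta(\tau)\,d\tau
$$
define a solution $y^\theta$ of (5) with $\|\xi^\theta\|\le\|b\|h^\theta$. Solving the blocks one after another gives
$$
\xi^\theta_{k+1}(t)=\int_{t_0<\dots<t_k<t}e^{-\lambda(t-t_0)}h^\theta(t_0)\,\theta(t_0)\cdots\theta(t_k)\,\varphi(a)\,dt_0\cdots dt_k, \tag{6}
$$
where $a_i=\int_{t_{i-1}}^{t_i}(1-\theta)\ge0$. Hence $g_*^{\mathsf T}y^\theta(t)$ is the mass of a nonnegative measure on the tuples $(t_0,\dots,t_k)$. Likewise, $g_\ell^{\mathsf T}y^\theta(t)$ is the integral of $\Gamma_\ell(a)$ against this measure.

a) We claim that
$$
0\le g_*^{\mathsf T}y^\theta\le g_\ell^{\mathsf T}y^\theta. \tag{7}
$$
For $\ell\notin\mathcal K$, this follows from Lemma 2. For $\theta\equiv0$ or $\theta\equiv1$, the measure vanishes. For constant $\theta\in(0,1)$, normalize the measure. Then $t_k-t_{k-1}$ has density proportional to $\tau e^{-(\lambda+1-2\theta)\tau}$, so $a_k$ has mean at most $1$. By Jensen's inequality, $\Gamma_\ell\ge(a_k-3)^2$ has mean at least $4$. This proves (7).

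Let $\eta_0$ be the first component of $\eta$. For $\tau\le t$, we have
$$
\Big|h(\tau)-\frac{h(t)}{h^\theta(t)}h^\theta(\tau)\Big|\le\int_\tau^te^{\tau'-\tau}|\eta_0(\tau')|\,d\tau'.
$$
Insert this into the variation of constants formula for $\xi$ and exchange the integrals. The result is
$$
\Big\|y(t)-\frac{h(t)}{h^\theta(t)}y^\theta(t)\Big\|\le(1+\|b\|)\int_{-\infty}^te^{-2(t-\tau)}\|\eta(\tau)\|\,d\tau .
$$
Together with (7), this gives a).

b) Let $\theta=0$ on $(-\infty,0)$. For $i=1,\dots,k$ in turn, let $\theta=1$ for a time $\pi$ and then $\theta=0$ for a time $a_i^*$. Afterwards let $\theta=1$. Then $y^\theta=O(e^{-|t|})$.

A tuple carries mass only if all $t_i$ lie in $\{\theta=1\}$ and all $a_i$ are positive. The set $\{\theta=1\}$ consists of exactly $k+1$ intervals. Hence each of them contains one $t_i$, and $a=a^*$. Such tuples have positive mass once $t$ is past the last jump. So $y=y^\theta$ has the required properties. ∎

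Put $\nu=2k+2$, and choose arbitrary rational *nodes* $\beta_1<\dots<\beta_\nu$ in $\mathcal I$. Fix a smooth function $\vartheta:\mathcal I\to[0,1]$ that takes the values $0,1,\dots,0,1$ at the nodes.

**Lemma 4.** *Let $n=d(\nu+1)(2\nu+1)$. There exist rational matrices $A_1,A_2,C,H$ with $n$ columns, coordinate projectors $\Pi_1,\Pi_2$, a real analytic function $\psi\not\equiv0$ and a constant $c$ such that the residual*
$$
\varepsilon=\Big(\|Cx\|^2+\sum_{\sigma=1}^2\big\|\dot x-(A_\sigma-2\beta\Pi_\sigma)x\big\|^2\Big)^{1/2}
$$
*has the following properties.*

*a) For every smooth $\beta\in\mathcal B_{\rm dec}$, every $x\in H^1_c$ and every $t\in\mathbb R$, there is $y\in H^1_c$ with $y(t)=\sqrt{\rho(t)}\,Hx(t)$ and*
$$
\|\dot y-F(\vartheta(\beta))y\|\le c\sqrt\rho\,\big(\varepsilon+\dot\beta\,\|\Pi_2x\|\big)\quad\text{a.e. on }\mathbb R .
$$

*b) Let $\beta$ be a step function with values in the nodes and jumps in $\pi\mathbb Z$, and let $\dot y=F(\vartheta(\beta))y$. Then there is a continuous, piecewise smooth $x$ with $\Pi_1x=\Pi_2x=0$ at the jumps and*
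$$
\varepsilon=0,\qquad \sqrt\rho\,Hx=\psi y,\qquad \sqrt\rho\,(\|x\|+\|\dot x\|)\le c\|y\| .
$$

*c) If $\beta\in\mathcal I$ is constant and $x=e^{(\mathrm i\omega-\beta)t}\hat x$ with $\omega\in\mathbb R$ and $0\ne\hat x\in\mathbb C^n$, then $\varepsilon>0$.*

*Proof.* All $O$-terms below are uniform in $\beta\in\mathcal I$.

*Step 1: a periodic modulation.* Put
$$
r=2\nu,\qquad L(\beta)=F(\vartheta(\beta))-\beta I_d,\qquad \chi(s)=s\prod_{j=1}^\nu(s^2+4j^2).
$$
Identify $U=(U_0,\dots,U_r)\in(\mathbb R^d)^{r+1}$ with the polynomial $\sum_is^iU_i$, and set $U_i=0$ for all other $i$. Define linear maps on this space by
$$
\Omega U=sU-\chi(s)U_r,\qquad M(\beta)U=sU-\chi(sI-L(\beta))U_r,\qquad T(\beta)U=\sum_i(sI+L(\beta))^iU_i .
$$
The map $T(\beta)$ is invertible, fixes constant polynomials, and preserves the coefficient $U_r$. With $L$ acting on each coefficient, substitution gives
$$
TM=(\Omega+L)T. \tag{8}
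$$
The map $\Omega$ is the companion matrix of $\chi$ tensored with $I_d$. It commutes with $L$, and $e^{\pi\Omega}=I$. For a constant polynomial $X$, we have $(e^{t\Omega}X)_r=\psi(t)X$ with an analytic scalar function $\psi(t)=t^r/r!+O(t^{r+1})$.

*Step 2: redundant coordinates.* The state is an array $x=(x_{ij})$ of vectors in $\mathbb R^d$, indexed by $i,j\ge0$ with $i+j\le r$. Its dimension is $n$. Entries with other indices are read as zero. Define $x=\Psi(\beta)U$ by
$$
x_{ij}=\sum_{\alpha\ge0}\binom{-j}{\alpha}(2\beta)^\alpha\,U_{i+j+\alpha}.
$$
By Pascal's rule,
$$
x_{i0}=U_i,\qquad x_{i-1,j}=x_{i,j-1}-2\beta x_{ij}\quad(i,j\ge1,\ i+j\le r+1). \tag{9}
$$
Conversely, (9) determines $x$ from $U$, by increasing induction on $j$ and decreasing induction on $i$.

For $j\le\nu$, we start from $x_{r-j,j}=U_r$ and apply (9) $j$ times. This yields
$$
(2\beta)^jU_r=\sum_{\alpha=0}^j(-1)^\alpha\binom j\alpha x_{r-j-\alpha,\alpha}. \tag{10}
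$$
The coefficients on the right do not depend on $\beta$. Let $p(\beta)=\prod_{j=1}^\nu(\beta-\beta_j)$. By (10), there is a constant rational matrix $C_0$ with $C_0\Psi(\beta)U=p(\beta)U_r$.

*Step 3: the matrices.* From the definition of $M$, we get
$$
(\Psi MU)_{ij}=\sum_{\alpha\ge0}\binom{-j}{\alpha}(2\beta)^\alpha U_{i+j+\alpha-1}+\Xi_{ij}(\beta)U_r,
$$
where the matrices $\Xi_{ij}$ are smooth in $\beta$ and rational at the nodes. With $x=\Psi U$, the sum equals $x_{i-1,j}$ if $i\ge1$ or $j=0$. It equals $x_{i,j-1}-2\beta x_{ij}$ if $j\ge1$.

Interpolate $\Xi_{ij}$ at the nodes by a polynomial of degree less than $\nu$. The interpolation error is $O(|p(\beta)|)$. By (10), there are thus constant rational matrices $\hat\Xi_{ij}$ with
$$
\hat\Xi_{ij}\Psi(\beta)U=\Xi_{ij}(\beta)U_r+O(\|p(\beta)U_r\|).
$$
Let $\Pi_1$ select the blocks with $i=0$ and $j\ge1$. Let $\Pi_2$ select all blocks with $j\ge1$. Define
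$$
(A_\sigma x)_{ij}=\hat\Xi_{ij}x+\begin{cases}x_{i,j-1},&\text{if }\Pi_\sigma\text{ selects }(i,j),\\ x_{i-1,j},&\text{otherwise.}\end{cases}
$$
Then, for $\sigma=1,2$,
$$
(A_\sigma-2\beta\Pi_\sigma)\Psi U=\Psi MU+O(\|p(\beta)U_r\|). \tag{11}
$$
Let $Cx$ consist of $C_0x$ and the differences $x_{i-1,j}-x_{i,j-1}$ with $i,j\ge1$ and $i+j=r+1$. Finally, set $Hx=x_{r-1,1}$.

*Step 4: proof of b).* The function $X=\rho^{-1/2}y$ solves $\dot X=L(\beta)X$. Put
$$
U(t)=T(\beta(t))^{-1}e^{t\Omega}X(t),\qquad x(t)=\Psi(\beta(t))U(t).
$$
Between the jumps, (8) gives $\dot U=MU$. Since $p(\beta)=0$, relations (9) and (11) give $\varepsilon=0$.

At $t\in\pi\mathbb Z$, the polynomial $U(t)$ is the constant $X(t)$, whatever the value of $\beta$. There $x_{00}=X$, and all other blocks vanish. So $x$ is continuous, and $\Pi_\sigma x=0$ at the jumps. Moreover, $Hx=U_r=\psi X$. The growth bound follows from the boundedness of $e^{t\Omega}$.

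*Step 5: proof of a).* Given $x$, put $U_i:=x_{i0}$. For $i,j\ge1$ and $i+j\le r$, the two differential residuals in $\varepsilon$ differ in block $(i,j)$ by
$$
x_{i-1,j}-x_{i,j-1}+2\beta x_{ij}.
$$
For $i+j=r+1$, this expression is a block of $Cx$. Thus (9) holds up to $O(\varepsilon)$. Using first this fact, then $C_0$, and then (11), we obtain pointwise in time
$$
x=\Psi U+O(\varepsilon),\qquad p(\beta)U_r=O(\varepsilon),\qquad \dot x=\Psi MU+O(\varepsilon). \tag{12}
$$

By (9), a left inverse of $\Psi(\beta)$ is given by
$$
(\Psi^-x)_0=x_{00},\qquad(\Psi^-x)_i=x_{i-1,1}+2\beta x_{i1}\quad(1\le i\le r).
$$
Put $Z=T(\beta)\Psi^-(\beta)x$. Then $Z_r=Hx$ and $Z=TU+O(\varepsilon)$. Since $T$ fixes constants, $Z-x_{00}$ is a smooth matrix function of $\beta$ applied to $\Pi_2x$. Hence (8) and (12) give
$$
\dot Z=T\Psi^-\dot x+O(\dot\beta\|\Pi_2x\|)=(\Omega+L(\beta))Z+O\big(\varepsilon+\dot\beta\|\Pi_2x\|\big).
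$$
The function $y(\tau)=\sqrt{\rho(\tau)}\,\big(e^{(t-\tau)\Omega}Z(\tau)\big)_r$ now has the required properties.

*Step 6: proof of c).* If $\varepsilon$ vanishes at one time, it vanishes identically. Then (12) gives $x=\Psi U$, $p(\beta)U_r=0$ and $\dot U=MU$.

If $\beta$ is not a node, then $U_r=0$. Hence $\dot U_i=U_{i-1}$ for all $i$, and $U=0$, a contradiction.

If $\beta$ is a node, then $\mathrm i\omega-\beta$ is an eigenvalue of $\Omega+L$ by (8). So $F(0)$ or $F(1)$ has an eigenvalue on the imaginary axis. But by (5), each of their eigenvalues equals $\pm1$ or has real part at most $-2$. ∎

## 4. The optimal control problem

### 4.1 Feasibility for rising rates

**Theorem 1.** *Let (1) be well-posed and controllable. Then the following are equivalent.*

*a) The problem is feasible for all $\beta\in\mathcal B_{\rm ris}$.*

*b) The KYP inequality (3) has a solution $P_1$ for $\beta=\beta_+$ and a solution $P_2$ for $\beta=\beta_-$ such that $P_2-P_1$ is positive semidefinite on $E\mathcal V^{\rm diff}$.*

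*Proof.* Assume a), and define
$$
V_1(\xi)=-\inf\int_{-\infty}^0e^{2\beta_+t}q\,dt,\qquad V_2(\xi)=\inf\int_0^\infty e^{2\beta_-t}q\,dt .
$$
Both infima run over test trajectories with $x(0)=\xi$. Apply Lemma 1 to the schedule that jumps from $\beta_+$ to $\beta_-$ at time $0$. With controllability, this gives
$$
-c\|\xi\|^2\le V_1(\xi)\le V_2(\xi)\le c\|\xi\|^2 .
$$
As in Lemma 1, $V_i(\xi)=\xi^{\mathsf T}P_i\xi$ with symmetric $P_i$. For the respective constant $\beta$, concatenation of trajectories yields
$$
V_i(x(0))\le\int_0^\tau e^{2\beta t}q\,dt+e^{2\beta\tau}V_i(x(\tau)).
$$
Differentiation at $\tau=0$ along constant inputs gives (3).

Assume b), and let $\beta\in\mathcal B_{\rm ris}$ be smooth. Write $\beta=(1-\theta)\beta_++\theta\beta_-$, so that $0\le\theta\le1$ and $\dot\theta\ge0$. The weights $\rho_1=(1-\theta)\rho$ and $\rho_2=\theta\rho$ satisfy
$$
\dot\rho_1=2\beta_+\rho_1-\mu,\qquad\dot\rho_2=2\beta_-\rho_2+\mu,\qquad\text{where }\ \mu=\rho\dot\theta+2(\beta_+-\beta)\rho_1\ge0 .
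$$
Let $K_1,K_2\ge0$ be the left-hand sides of the two KYP inequalities. Along a test trajectory,
$$
\rho q+\frac d{dt}\Big(x^{\mathsf T}(\rho_1P_1+\rho_2P_2)x\Big)=\rho_1K_1+\rho_2K_2+\mu\,x^{\mathsf T}(P_2-P_1)x\ge0 .
$$
Integration gives (4). Now Remark 1 and Lemma 1 imply a). ∎

### 4.2 Feasibility for declining rates

**Theorem 2.** *Let $\mathcal K$ be the undecidable set fixed in Section 3. There are integers $n$ and $\nu$ with the following property. For every interval $\mathcal I$ as in Section 2 and all rational $\beta_1<\dots<\beta_\nu$ in $\mathcal I$, there are matrices $S$ and $Q_\ell=Q_\ell^{\mathsf T}$ in $\mathbb Q^{n\times n}$, $\ell\in\mathbb N$, such that the problem*
$$
dx=u\,dt+N\,dw,\qquad q_\ell(x,u)=x^{\mathsf T}Q_\ell x+2x^{\mathsf T}Su+\|u\|^2 \tag{13}
$$
*satisfies the following statements for every $N$.*

*a) For every $\ell$, it is feasible and regular for each constant $\beta\in\mathcal I$.*

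*b) If $\ell\notin\mathcal K$, it is feasible for all $\beta\in\mathcal B_{\rm dec}$.*

*c) If $\ell\in\mathcal K$, then $W_\beta\equiv-\infty$ for some $\beta\in\mathcal B_{\rm dec}$ with values in $\{\beta_1,\dots,\beta_\nu\}$.*

*The entries of $Q_\ell$ are rational functions of $\ell$ with rational coefficients and without real poles.*

*Proof.* The test trajectories are the pairs $(x,\dot x)$ with $x\in H^1_c$. With the matrices from Lemma 4, define
$$
\bar q(x,u)=\tfrac12\|Cx\|^2+\sum_{\sigma=1}^2\Big(\tfrac12\|u-A_\sigma x\|^2+u^{\mathsf T}\Pi_\sigma A_\sigma x+x^{\mathsf T}\Pi_\sigma A_\sigma u\Big).
$$
This form has constant rational coefficients and control weight $I_n$. Since $\dot\rho=2\beta\rho$, we have
$$
\rho\|\dot x-(A_\sigma-2\beta\Pi_\sigma)x\|^2=\rho\|\dot x-A_\sigma x\|^2-2\dot\rho\,x^{\mathsf T}\Pi_\sigma A_\sigma x+2\beta\frac d{dt}\big(\rho\|\Pi_\sigma x\|^2\big).
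$$
Let $\beta\in\mathcal B_{\rm dec}$, and let $\sqrt\rho\,x$ and $\sqrt\rho\,\dot x$ be square integrable. Integrating the last two terms by parts gives
$$
\bar J(x):=\int_{\mathbb R}\rho\,\bar q(x,\dot x)\,dt=\frac12\int_{\mathbb R}\rho\,\varepsilon^2\,dt+\int_{\mathbb R}\rho\big(\|\Pi_1x\|^2+\|\Pi_2x\|^2\big)\,d\beta. \tag{14}
$$
The Stieltjes integral is nonnegative because the rate declines.

*The weights.* Let $\beta\in\mathcal B_{\rm dec}$ be smooth and $x\in H^1_c$. Assume that $\ell\notin\mathcal K$ or that $\beta$ is constant. Lemmas 3a) and 4a) give, at every time,
$$
\sqrt\rho\,|g_*^{\mathsf T}Hx|\le\sqrt\rho\,|g_\ell^{\mathsf T}Hx|+c\kappa(1+\|g_\ell\|)f,
$$
where $f$ is the convolution of $\sqrt\rho\,(\varepsilon+\dot\beta\|\Pi_2x\|)$ with $e^{-2t}\mathbf 1_{t\ge0}$. This kernel has norm $\frac12$ in both $L^1$ and $L^2$. By the Young and Cauchy–Schwarz inequalities,
$$
2\|f\|_{L^2}\le\Big(\int\rho\,\varepsilon^2dt\Big)^{1/2}+(\beta_+-\beta_-)^{1/2}\Big(\int\rho\|\Pi_2x\|^2\,d\beta\Big)^{1/2}.
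$$
In view of (14), there is a positive integer $\gamma$, independent of $\ell$, $\beta$ and $x$, such that
$$
\int\rho\,(g_*^{\mathsf T}Hx)^2\,dt\le2\int\rho\,(g_\ell^{\mathsf T}Hx)^2\,dt+\gamma(1+\|g_\ell\|^2)\bar J(x).
$$
We define
$$
q_\ell(x,u)=\bar q(x,u)+\frac{2(g_\ell^{\mathsf T}Hx)^2-(g_*^{\mathsf T}Hx)^2}{2\gamma(1+\|g_\ell\|^2)}.
$$
This form has the structure (13) and depends on $\ell$ as claimed. Under the present assumptions,
$$
\int\rho\,q_\ell(x,\dot x)\,dt\ge\tfrac12\bar J(x)\ge\tfrac14\int\rho\,\varepsilon^2\,dt. \tag{15}
$$

*Statement b)* follows from (15), Remark 1 and Lemma 1.

*Statement a).* Let $\beta$ be constant. By Parseval's identity, (15) holds at each frequency. Lemma 4c) then shows that the Hermitian extension of $q_\ell$ is positive at $(\hat x,\hat u)$ whenever $\hat u=(\mathrm i\omega-\beta)\hat x$ and $\hat x\ne0$. As $R=I_n$, it is at least $\delta(\|\hat x\|^2+\|\hat u\|^2)$ there, with $\delta>0$ independent of $\omega$.

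For a controllable pair, here $(\beta I_n,I_n)$, this strict frequency inequality implies that the algebraic Riccati equation has a stabilizing solution (Willems, 1971). Thus there is a symmetric $P$ such that
$$
Q_\ell+2\beta P=(P+S)(P+S)^{\mathsf T}
$$
and $\beta I_n-(P+S)^{\mathsf T}$ is Hurwitz. By Itô's formula, every solution that satisfies the terminal condition has the cost
$$
J_\beta(x,u)=\mathbb E[x_0^{\mathsf T}Px_0]-\frac{\operatorname{tr}(N^{\mathsf T}PN)}{2\beta}+\mathbb E\int_0^\infty\rho\,\|u+(P+S)^{\mathsf T}x\|^2\,dt .
$$
The feedback $u=-(P+S)^{\mathsf T}x$ satisfies the terminal condition and is the unique minimizer.

*Statement c).* Take $\theta$ and $y$ from Lemma 3b). Let $\beta=\beta_j$ on the $j$-th interval on which $\theta$ is constant. Then $\beta\in\mathcal B_{\rm dec}$ and $\vartheta(\beta)=\theta$. Let $x$ be the function from Lemma 4b). Both terms on the right of (14) vanish, so
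$$
\int\rho\,q_\ell(x,\dot x)\,dt=\frac{2(\pi-3)^4-1}{2\gamma(1+\|g_\ell\|^2)}\int\psi^2\,(g_*^{\mathsf T}y)^2\,dt<0 .
$$
Since $\sqrt\rho\,(\|x\|+\|\dot x\|)=O(e^{-|t|})$, the cost stays negative when $x$ is cut off smoothly outside a large interval. Lemma 1 completes the proof. ∎

**Remark 2.**

a) The nodes can be chosen arbitrarily close together. Hence the total change of the rate in statement c) can be arbitrarily small, while statement b) still covers all of $\mathcal I$.

b) The integration by parts behind (14) is the one-dimensional Bochner identity. In operator terms, its sign expresses the hyponormality of translations for log-convex weights (cf. Embry & Lambert, 1977).

Mena et al. (2020) also characterize feasibility by storage functions. Their natural counterpart for (13) is as follows.

**Definition 2.** A *storage function for declining rates* is a function $V:\mathcal I\times\mathbb R^n\to\mathbb R$ that is nondecreasing in $\beta$, locally Lipschitz in $x$, and zero at $x=0$, and that satisfies
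$$
\liminf_{\tau\downarrow0}\frac{V(\beta,x+\tau u)-V(\beta,x)}\tau+2\beta V(\beta,x)+q(x,u)\ge0\quad\text{for all }\beta,x,u .
$$

**Corollary 1.** *Fix $\mathcal I$, $n$, $S$ and $N$ as in Theorem 2. Let $\mathcal Q$ be the set of real symmetric matrices $Q$ for which (13), with $Q$ in place of $Q_\ell$, is feasible for all $\beta\in\mathcal B_{\rm dec}$.*

*a) No algorithm decides whether a rational matrix belongs to $\mathcal Q$, even if the problem is known to be regular for every constant $\beta\in\mathcal I$.*

*b) The set $\mathcal Q$ is not semialgebraic. In particular, it is not described by finitely many linear matrix inequalities, even with real coefficients and auxiliary variables.*

*c) For infinitely many $\ell$, we have $Q_\ell\in\mathcal Q$ although no semialgebraic storage function for declining rates exists.*

*Proof.* Statement a) holds because $Q_\ell$ is computable from $\ell$, and $Q_\ell\in\mathcal Q$ exactly if $\ell\notin\mathcal K$.

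If $\mathcal Q$ were semialgebraic, then $\{\ell\in\mathbb R:Q_\ell\in\mathcal Q\}$ would be a finite union of points and intervals. So $\mathcal K$ would be finite or cofinite, hence decidable. Since projections of semialgebraic sets are semialgebraic, this proves b).

For c), we adapt a standard argument (cf. Ahmadi & Jungers, 2015). Let $V$ be a storage function, $\beta\in\mathcal B_{\rm dec}$ a step function, and $x\in H^1_c$. Integrating the dissipation inequality between the jumps gives
$$
\int\rho\,q\,dt\ge\sum_{\text{jumps }t}\rho(t)\big[V(\beta(t+),x(t))-V(\beta(t-),x(t))\big]\ge0 .
$$
By Remark 1 and Lemma 1, $V$ therefore certifies membership in $\mathcal Q$.

Now bound the number and the degrees of the polynomials that describe the graph of $V$. The existence of such a $V$ for $q_\ell$ is a first-order statement over the reals, and hence decidable (Tarski, 1951). If c) failed, a search over all bounds would enumerate $\mathbb N\setminus\mathcal K$ up to finitely many elements. Then $\mathcal K$ would be decidable. ∎

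## 5. Conclusions and Outlook

Whether the KYP characterization of discounted feasibility extends to monotone rates in a compact interval depends on the direction of the drift. For rising rates and controllable descriptor systems, it extends with one coupling condition. For declining rates, no exact algorithmic or semialgebraic criterion exists, even with $E=R=I_n$. The obstruction is present for every noise matrix, including $N=0$. It requires an indefinite cost, since (4) is automatic for $q\ge0$.

Our dimension $n$ comes from a Diophantine representation of an undecidable set, and we have not tried to minimize it. We leave open the smallest such dimension, and the form of Theorem 1 for systems that are only stabilizable. Theorem 2 also quantifies over a class of schedules. It does not settle decidability for one prescribed discount function, such as a hyperbolic one.
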